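# The Exact Dimension Dependence of the NPMLE for Finite Mixtures of Logistic Regressions under Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonparametric maximum likelihood estimator (NPMLE) for mixtures of logistic regressions, taken over all mixing distributions on a ball of fixed radius in $\mathbb R^d$. Existing fast rates for this estimator deteriorate exponentially with $d$. We determine the true dependence on $d$ when the covariates are standard Gaussian and the mixing distribution has finitely many atoms, interior to the ball, with no zero atom and no reflected pair. Every such mixture has an integer exponent $\kappa$. The mean squared error is at most of order $d^\kappa/n$, and has exactly this order once $d$ is large and $n$ exceeds a polynomial in $d$. The constants depend on the mixture and the radius, but not on $n$ or $d$.

We show that $\kappa=1$ whenever no two atoms point in opposite directions. The NPMLE then attains the parametric rate $d/n$ without knowing the number of components. Without this condition, $\kappa$ is unbounded already among identifiable two-component mixtures: for every $j$, there is one that the NPMLE fails to recover from $d^{2j+1}$ observations. This obstruction disappears when the covariates are multiplied by an independent, continuously distributed scale that is bounded away from zero and infinity.

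## 1 Introduction

Mixtures of logistic regressions describe binary decisions in a heterogeneous population. We observe independent pairs $(X_i,Y_i)\in\mathbb R^d\times\{0,1\}$, $i\in[n]$, with $\mathbb P(Y_i=1\mid X_i=x)=p_{G^*}(x)$, where
$$
p_G(x)=\int\sigma(x\cdot\beta)\,dG(\beta),\qquad \sigma(t)=\frac1{1+e^{-t}}.
$$
Write $p^*=p_{G^*}$, and let $\mathcal B_r$ be the closed Euclidean ball of radius $r$. The sieve NPMLE is any measurable maximizer
$$
\widehat G\in\operatorname*{argmax}_{G\in\mathcal P(\mathcal B_r)}\ell_n(G),\qquad
\ell_n(G)=\frac1n\sum_{i=1}^n\big\{Y_i\log p_G(X_i)+(1-Y_i)\log(1-p_G(X_i))\big\}.
$$

Li, Zhang and Bing (2026), cited below as LZB, developed a finite-sample theory for this estimator. For compactly supported $G^*$ and sub-Gaussian covariates, their bound on the squared error has order $(\log n)^{1+3d/2}/n$. For finite $G^*$, they also prove a denoising bound, which controls the error in $G$ by the error in $p_G$ with an unspecified dependence on $d$.

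These results concern fixed dimension. The motivating application, reward modeling from human preferences, has high-dimensional features. The simulations of LZB reach $d=50$ with about $2\times10^4$ observations, where the bound says nothing. It is therefore natural to ask how many observations the NPMLE needs as $d$ grows.

The same issue arises for Gaussian location mixtures. At a finite mixture, Saha and Guntuboyina (2020) obtain the rate $(\log n)^{d+1}/n$ for the NPMLE. Zhang and Volgushev (2026) obtain $C_d/n$ on a compact parameter space. See also Han, Shen and Wu (2026) on the sparsity and adaptation of the multivariate NPMLE. Doss, Wu, Yang and Zhou (2023) show that the minimax rate is $d/n$, using an estimator that is given a bound on the number of components, and point out the gap to the available NPMLE bound. For convex hulls of ridge functions, Bach (2017) gives bounds that are polynomial in $d$ but of order $n^{-1/2}$ or slower. We know of no earlier result that gives the dimension dependence of the $1/n$ rate for the logistic mixture NPMLE.

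### 1.1 Contributions

We take $X\sim N(0,I_d)$ and fix a finite $G^*$ whose atoms are interior to $\mathcal B_r$. We impose the *reflection condition* of LZB, which excludes the atom $0$ and pairs $\beta,-\beta$.

**The exact rate.** We attach to $(G^*,r)$ an integer $\kappa\ge1$, defined without reference to $n$ or $d$. Theorem 1 shows that the best denoising constant has order $d^{-(\kappa-1)/2}$. Theorem 2 shows that
$$
\mathbb E\,P_X(p_{\widehat G}-p^*)^2\asymp d^\kappa/n .
$$
The upper bound holds for all $n$ and covers approximate maximizers. The lower bound holds for large $d$ and $n\gtrsim d^{5\kappa-4}$. Neither has a logarithmic factor. In the same range we find the order of the error in the mixing distribution and of the likelihood ratio statistic.

**Linear sample complexity for generic mixtures.** Theorem 3 shows that $\kappa=1$ if no two atoms point in opposite directions. The atoms need not be orthogonal or linearly independent. In this case $n/d\to\infty$ suffices for the NPMLE to recover both $p^*$ and $G^*$.

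**Arbitrarily large exponents.** Theorem 4 shows that $\kappa\to\infty$ along the mixtures $\frac12\delta_\beta+\frac12\delta_{-(1-\varepsilon)\beta}$ as $\varepsilon\downarrow0$. Hence no fixed power of $d$ is a sufficient sample size for the NPMLE to recover every identifiable two-component mixture. Proposition 1 traces this failure to the concentration of $|X|$.

Our constants depend on $G^*$ and $r$. They come partly from compactness and are not explicit. Our results are statistical, and we do not claim that the NPMLE can be computed in time polynomial in $d$. The proofs are in the Appendix.

## 2 Estimation error of the sieve NPMLE in high dimensions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L_2$ norm under the standard Gaussian law of the relevant dimension. Set $\Delta_G=p_G-p^*$. Throughout, $Z$ is a standard normal variable.

**Assumption 1.** $G^*=\sum_{a=1}^Kw_a\delta_{\beta_a}$ has positive weights and distinct atoms, with $|\beta_a|<r$ and $\beta_a+\beta_{a'}\ne0$ for all $a,a'\in[K]$.

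Let $k$ be the dimension of the span of the atoms. By rotation invariance, we place them in $\mathbb R^k\times\{0\}$ and regard $G^*$ as fixed while $d>k$ varies. Unless stated otherwise, constants $C,c>0$ and those implicit in $\asymp$ depend only on $r$, the weights and the Gram matrix of the atoms.

Let $\mathcal C_a$ be the Voronoi cell of $\beta_a$, with ties resolved by index. We measure the error of a mixing distribution by
$$
D(G)=\sum_{a=1}^K\Big\{|G(\mathcal C_a)-w_a|+\Big|\int_{\mathcal C_a}(\beta-\beta_a)\,dG\Big|+\int_{\mathcal C_a}|\beta-\beta_a|^2\,dG\Big\}.
$$
This is the discrepancy of LZB, written with Voronoi cells as in Manole and Ho (2022). In terms of Wasserstein distances, $cW_2^2(G,G^*)\le D(G)\le CW_1(G,G^*)$.

### 2.1 A denoising bound and the dimension exponent

The exponent is defined in dimension $k+1$. There we write a coefficient as $(b,\gamma)\in\mathbb R^k\times\mathbb R$ and a covariate as $(v,z)$. The coordinate $\gamma$ stands for the signed length of the part of a coefficient that is orthogonal to the true atoms.

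Let $\mathcal Q$ consist of the probability measures $Q\ne G^*$ on the ball of radius $r$ in $\mathbb R^{k+1}$ that are invariant under $\gamma\mapsto-\gamma$. For $Q\in\mathcal Q$, the regression error is even in $z$. Expand it in Hermite polynomials:
$$
\varphi_Q(v,z):=\int\sigma(v\cdot b+z\gamma)\,d(Q-G^*)=\sum_{i\ge0}\varphi_{Q,i}(v)\frac{\mathrm{He}_{2i}(z)}{\sqrt{(2i)!}} .
$$
Put $N_j(Q)^2=\sum_{i<j}\|\varphi_{Q,i}\|^2$, and define
$$
\kappa=\kappa(G^*,r):=\min\Big\{j\ge1:\ \inf_{Q\in\mathcal Q}\frac{N_j(Q)}{D(Q)}>0\Big\}.\tag{1}
$$

**Theorem 1.** *Under Assumption 1, $\kappa$ is finite, and for all $d>k$,*
$$
\inf_{G\in\mathcal P(\mathcal B_r),\,G\ne G^*}\frac{\|\Delta_G\|}{D(G)}\asymp d^{-(\kappa-1)/2}.
$$

### 2.2 Estimation error under Gaussian design

The same exponent governs the risk.

**Theorem 2.** *Let Assumption 1 hold and $X\sim N(0,I_d)$.*

*(i) Let $n\ge1$, $d>k$ and $\tau\ge0$. Every estimator $\widetilde G\in\mathcal P(\mathcal B_r)$ with $\ell_n(\widetilde G)\ge\ell_n(G^*)-\tau$ satisfies*
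$$
\mathbb E\|\Delta_{\widetilde G}\|^2\le C\Big(\frac{d^\kappa}n+\tau\Big),\qquad
\mathbb E D(\widetilde G)^2\le Cd^{\kappa-1}\Big(\frac{d^\kappa}n+\tau\Big).
$$

*(ii) If $d\ge C$ and $n\ge Cd^{5\kappa-4}$, every sieve NPMLE satisfies*
$$
\mathbb E\|\Delta_{\widehat G}\|^2\asymp\frac{d^\kappa}n,\qquad
\mathbb ED(\widehat G)^2\asymp\frac{d^{2\kappa-1}}n,\qquad
\mathbb E\,n\{\ell_n(\widehat G)-\ell_n(G^*)\}\asymp d^\kappa .
$$

Part (i) applies to any algorithm that comes within $\tau$ of the maximal likelihood, regardless of how many particles it uses. The last relation in part (ii) says that the model has about $d^\kappa$ effective parameters at $G^*$.

**Remark 1 (Other designs).** The proof of part (i) uses only the denoising bound and sub-Gaussian marginals. It therefore covers every sub-Gaussian design whose law dominates a fixed multiple of $N(0,I_d)$. It also covers $N(0,\Sigma)$ with $\Sigma$ invertible and of bounded operator norm, through the substitution $\beta\mapsto\Sigma^{1/2}\beta$. The exponent and constants are then those of the transformed mixture in a ball containing $\Sigma^{1/2}\mathcal B_r$.

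## 3 The value of the dimension exponent

### 3.1 Mixtures without opposite directions

**Theorem 3.** *Suppose that Assumption 1 holds and that*
$$
\beta_a/|\beta_a|\ne-\beta_{a'}/|\beta_{a'}|\qquad\text{for all }a,a'\in[K].\tag{2}
$$
*Then $\kappa=1$. Consequently, under $X\sim N(0,I_d)$, for all $n\ge1$ and $d>k$,*
$$
\mathbb E\|\Delta_{\widehat G}\|^2+\mathbb ED(\widehat G)^2+\mathbb EW_2^4(\widehat G,G^*)\le Cd/n .
$$

The order $d/n$ is the parametric rate of a single logistic regression. Condition (2) holds for linearly independent atoms and for atoms in an open half-space. It also holds almost surely for atoms drawn independently from a density in dimension at least two. It permits several atoms on one ray.

### 3.2 Mixtures with opposite directions

**Theorem 4.** *Fix $0<|\beta|<r$ and an integer $j\ge1$. There is $\varepsilon_j\in(0,1)$ such that, for $0<\varepsilon\le\varepsilon_j$, the mixture*
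$$
G^*=\tfrac12\delta_\beta+\tfrac12\delta_{-(1-\varepsilon)\beta}
$$
*satisfies Assumption 1 and has $\kappa>j$. Moreover, under $X\sim N(0,I_d)$,*
$$
\mathbb EW_1(\widehat G,G^*)\ge c\qquad\text{whenever } d\ge C\text{ and } Cd\le n\le d^{2j+1}.
$$

**Remark 2 (Comparison with binary-choice models).** Condition (2) is the finite-atom form of the restriction used by Gautier and Le Pennec (2018) for the noiseless model $Y=\mathbf 1\{X\cdot\beta\ge0\}$; see also Gautier and Kitamura (2013). LZB observe that their reflection condition is weaker, because logistic noise makes the length of $\beta$ identifiable. Theorems 3 and 4 show that the stronger condition matters again in high dimensions. Mixtures that satisfy only the weaker one can be arbitrarily expensive for the NPMLE.

The next result shows that this expense depends on the design.

**Proposition 1.** *Let $X=\rho X^\circ$, where $X^\circ\sim N(0,I_d)$ and $\rho$ is independent of $X^\circ$. Suppose that the law of $\rho$ is fixed and that its support is an infinite compact subset of $(0,\infty)$. Under Assumption 1 alone, Theorem 2(i) holds in $L_2(P_X)$ with $\kappa$ replaced by $1$. The constant may also depend on the law of $\rho$.*

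### 3.3 Discussion of the proof techniques

**Where the powers of $d$ come from.** A fitted distribution can spread its mass over many directions orthogonal to the true atoms. Since $|X|$ is nearly constant, this mainly adds Gaussian noise to the logit. Such spreading damps the Hermite component $\varphi_{Q,i}$ by a factor of order $d^{-i/2}$, which gives Theorem 1.

The likelihood noise has size $D(G)\sqrt{d/n}$ and is not damped in the same way. Comparing the two gives Theorem 2(i). For part (ii), we tilt each orthogonal direction toward the noise while keeping different directions nearly orthogonal. Combining near-orthogonality with vanishing low-order Hermite coefficients is familiar from statistical query lower bounds (Diakonikolas, Kane and Stewart, 2017).

**Why $\kappa=1$ under (2).** We must show that added Gaussian noise cannot imitate a change in the coefficients. Following LZB, we pass to a limit of normalized differences and use its positivity away from the true atoms. Large covariates reveal the hemispherical transform of this limit, which confines it to the true rays. On each ray, the expansion $\sigma(x)=\sum_{m\ge1}(-1)^{m+1}e^{mx}$ for $x<0$ produces a triangular system. Its terms with large prime index force the added noise to vanish.

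**Why $\kappa$ is unbounded.** The Fourier transform of the sigmoid is a multiple of $1/\sinh$. Möbius inversion turns it into an exponential, and the relevant kernels into solutions of an iterated heat equation. Interior regularity for that equation, together with the prime number theorem, lets us reproduce the first $j$ Hermite components of a nearly reflected pair using very little mass.

---

# Appendix

Appendix A proves Theorem 1. Appendices B and C prove the two parts of Theorem 2, and Appendix B also proves Proposition 1. Appendices D and E prove Theorems 3 and 4. We write $X=(V,X_\perp)$ and $\beta=(b,\beta_\perp)$ with $V,b\in\mathbb R^k$.

## A Proofs for the denoising bound

### A.1 Preliminaries

For $t>0$ and a unit vector $u$, let
$$
R_af(t,u)=\frac{f(\beta_a+tu)-f(\beta_a)-t\,u\cdot\nabla f(\beta_a)}{t^2},\qquad R_af(0,u)=\tfrac12u^\top\nabla^2f(\beta_a)u .
$$
For $G\ne G^*$ in any dimension, expanding on each Voronoi cell gives
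$$
\frac1{D(G)}\int f\,d(G-G^*)=\sum_a\Big\{A_af(\beta_a)+B_a\cdot\nabla f(\beta_a)+\int R_af\,d\nu_a\Big\}.\tag{A.1}
$$
Here $A_a$ and $B_a$ are the weight and first-moment errors on $\mathcal C_a$, divided by $D(G)$. The nonnegative measure $\nu_a$ is $|\beta-\beta_a|^2\mathbf 1_{\mathcal C_a}dG/D(G)$ in polar coordinates about $\beta_a$. Thus
$$
\sum_aA_a=0,\qquad \sum_a\big(|A_a|+|B_a|+\|\nu_a\|_{\rm TV}\big)=1.\tag{A.2}
$$

All derivatives of $\sigma$ are bounded, so $\|\Delta_G\|\le CD(G)$. For $Q\in\mathcal Q$, we have $\int\gamma^2dQ\le D(Q)$, and $\varphi_Q$ is even in $z$. Hence
$$
|\varphi_Q|\le CD(Q)(1+|v|+|z|)^2,\qquad|\partial_z^2\varphi_Q|\le CD(Q),\qquad|\partial_z\varphi_Q|\le CD(Q)|z|.\tag{A.3}
$$

We use one result of LZB, the denoising theorem in their Appendix E.2. In fixed dimension, under Assumption 1, for a bounded design with density bounded below on a ball about the origin, it states that
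$$
\{P_X\Delta_G^2\}^{1/2}\ge c\,\mathfrak a(G,G^*)\qquad\text{for all }G\in\mathcal P(\mathcal B_r).
$$
Their $\mathfrak a$ is $D$ with each $\mathbf 1_{\mathcal C_a}$ replaced by a smooth cutoff around $\beta_a$, plus the mass missed by the cutoffs. The cutoffs agree with the indicators near the atoms, and $\mathfrak a$ controls the mass elsewhere. So $D\le C\mathfrak a$. Applying their theorem in dimension $k+1$, with the uniform design on the unit ball, gives
$$
\|\varphi_Q\|\ge c_0D(Q),\qquad Q\in\mathcal Q.\tag{A.4}
$$

**Tangents.** Along any sequence in $\mathcal Q$, the data $(A_a,B_a,\nu_a)$ have a convergent subsequence. The measures converge weakly on the compact set of $(t,u)$ with $\beta_a+tu\in\overline{\mathcal C_a}\cap\mathcal B_r$, and the limit satisfies (A.2). The right side of (A.1) then defines a functional $T$, which we call a *tangent*. It acts on bounded Borel functions that are $C^2$ near the atoms. For $f\in C^2$, the left side of (A.1) converges to $T(f)$.

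Tangents have three properties.

- **(T1)** $T(1)=0$, $T$ is invariant under $\gamma\mapsto-\gamma$, and $T(f)\neq0$ for some smooth $f$.
- **(T2)** $T(f_m)\to T(f)$ if $f_m\to f$ boundedly pointwise, and in $C^2$ on a neighborhood of the atoms.
- **(T3)** If $f\ge0$ vanishes at all atoms, then $R_af\ge0$ and $T(f)=\sum_a\int R_af\,d\nu_a$. In particular, $T$ is a nonnegative measure away from the atoms.

Only the last claim in (T1) needs comment. If it failed, $f=\prod_a|\beta-\beta_a|^2$ would give $\nu_a=0$ for all $a$. Then $A_a=0$ and $B_a=0$, contradicting (A.2).

### A.2 Proof of Theorem 1

**Finiteness.** By (A.3),
$$
\sum_{i\ge j}\|\varphi_{Q,i}\|^2\le\frac{\|\partial_z\varphi_Q\|^2}{2j}\le \frac{CD(Q)^2}{j}.
$$
Together with (A.4), this gives $N_j(Q)\ge c_0D(Q)/2$ for large $j$.

**Lower bound.** Given $G\ne G^*$, let $Q\in\mathcal Q$ be the law of $(b,\pm|\beta_\perp|)$ with an independent fair sign. Fix $v$ and put $F=\Delta_G(v,\cdot)$. The Laplacian in $x_\perp$ maps $\sigma(x\cdot\beta)$ to $|\beta_\perp|^2\sigma''(x\cdot\beta)$. Gaussian integration by parts therefore gives
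$$
\sqrt{(2i)!}\,\varphi_{Q,i}(v)=\mathbb E\,\partial_z^{2i}\varphi_Q(v,Z)=\big\langle\mathbb E\nabla^{2i}F(X_\perp),\,I_{d-k}^{\otimes i}\big\rangle .
$$
By Parseval's identity, the first tensor has Frobenius norm at most $\sqrt{(2i)!}\,\|F\|$. The second has norm at most $d^{i/2}$. Hence $\|\varphi_{Q,i}\|\le d^{i/2}\|\Delta_G\|$, and (1) yields
$$
D(Q)\le Cd^{(\kappa-1)/2}\|\Delta_G\|.
$$

Next let $M_a=\int_{\mathcal C_a}\beta_\perp dG$, so that $D(G)\le D(Q)+\sum_a|M_a|$. By (A.1), $\Delta_G$ differs from $\sum_a\sigma'(x\cdot\beta_a)\,x_\perp\cdot M_a$ by at most $CD(Q)$ in norm. The squared norm of this sum is $\sum_{a,a'}\Gamma_{aa'}M_a\cdot M_{a'}$, where $\Gamma$ is the Gram matrix of the functions $\sigma'(x\cdot\beta_a)$.

Since $\beta_a\ne\pm\beta_{a'}$ for $a\ne a'$, these functions decay at distinct exponential rates along a generic line. Thus $\Gamma$ is positive definite, and it does not depend on $d$. We obtain
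$$
D(G)\le C\{D(Q)+\|\Delta_G\|\},\tag{A.5}
$$
which proves the lower bound.

**Upper bound.** The case $\kappa=1$ follows from $\|\Delta_G\|\le CD(G)$. Otherwise put $j=\kappa-1$ and choose $Q$ with $N_j(Q)\le d^{-j/2}D(Q)$. Let $G$ be the law of $(b,\gamma\theta)$, with $(b,\gamma)\sim Q$ and $\theta$ independent and uniform on the unit sphere of $\mathbb R^{d-k}$. Then $D(G)=D(Q)$. With $\theta'$ an independent copy of $\theta$,
$$
\|\Delta_G\|^2=\sum_i\|\varphi_{Q,i}\|^2\,\mathbb E(\theta\cdot\theta')^{2i}\le N_j(Q)^2+Cd^{-j}\|\varphi_Q\|^2\le Cd^{-j}D(G)^2.\qquad\blacksquare
$$

## B Proofs of the upper bounds

We may assume $n\ge d$, since $\|\Delta_G\|$ and $D(G)$ are bounded. Let $P_n$ and $P$ denote the empirical and population laws of an observation. Put
$$
J=\frac1{p^*(X)\{1-p^*(X)\}},\qquad\xi=\{Y-p^*(X)\}J .
$$
The likelihood ratio of $G$ to $G^*$ at one observation is $1+\xi\Delta_G(X)\in[0,J]$. We have $1\le|\xi|\le J$ and
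$$
\mathbb E(\xi\mid X)=0,\qquad\mathbb E(|\xi|\mid X)=2,\qquad\mathbb E(\xi^2\mid X)=J.
$$
Since $J\le Ce^{|X\cdot\beta_1|}$, every moment of $J$ is bounded uniformly in $d$.

Set $t_0=\sqrt{d/n}$, $L=t_0^{-1/2}$ and $\bar\xi=\xi\mathbf 1\{J\le L\}$. Markov's inequality gives
$$
P(J>L)+P[\mathbf 1\{J>L\}\log J]\le C(d/n)^2.\tag{B.1}
$$

### B.1 An empirical process bound

**Lemma 1.** *Attach an independent Rademacher sign $\zeta$ to each observation, and let*
$$
W=\sup_{G\ne G^*}\frac{|P_n(\zeta\bar\xi\Delta_G)|}{D(G)}.
$$
*Then $\|W\|_{L_4}\le Ct_0$. The same bound holds without the signs.*

*Proof.* We begin with a chaining bound. Let $F$ be a locally Lipschitz function on $\mathbb R$, determined by one observation and its sign. Suppose that $F(0)=0$ and, for some $\Lambda\ge1$,
$$
|F'(y)|\le C|\bar\xi|\min\{(1+|y|)^3,\ \Lambda(1+|y|)\}.
$$
Then
$$
\Big\|\sup_{|u|\le1}|(P_n-P)F(X\cdot u)|\Big\|_{L_4}\le C(t_0+\Lambda Lt_0^2).\tag{B.2}
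$$
To see this, use the first bound on $F'$ for two factors of the $q$th power of an increment. Use the second bound and $|\bar\xi|\le L$ for the others. This gives, for $q\ge2$,
$$
\mathbb E|F(X\cdot u)-F(X\cdot u')|^q\le q!\,(C|u-u'|)^2(C\Lambda L|u-u'|)^{q-2}.
$$
By Bernstein's inequality, the increment of the centered process exceeds $C|u-u'|(\sqrt{x/n}+\Lambda Lx/n)$ with probability at most $2e^{-x}$. Summing over $2^{-l}$-nets of cardinality at most $(3\cdot2^l)^d$ gives (B.2).

Now apply (A.1) to $f(\beta)=\sigma(X\cdot\beta)$. The terms with $A_a$ are single averages, and those with $B_a$ are covered by (B.2). It remains to bound $P_n[\zeta\bar\xi\psi_t(X\cdot u)]$ uniformly over $|u|\le1$ and $0\le t\le2r$, where
$$
\psi_t(y)=y^2\int_0^1(1-s)\,\sigma''(X\cdot\beta_a+sty)\,ds .
$$
We have $\partial_y\psi_t=\{\sigma'(X\cdot\beta_a+ty)-\sigma'(X\cdot\beta_a)\}/t$. Consequently,
$$
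|\partial_y\psi_t|\le C|y|,\qquad|\partial_y\partial_t\psi_t|\le C\min(y^2,|y|/t).
$$

For $t\ge t_0$, write $\psi_t=\psi_{t_0}+\int_{t_0}^t\partial_s\psi_s\,ds$. By (B.2) and Minkowski's inequality, the supremum over these $t$ has $L_4$ norm at most
$$
Ct_0+C\int_{t_0}^{2r+1}\{t_0+(1+1/s)t_0^{3/2}\}\,ds\le Ct_0 .
$$
For $t<t_0$, we have $|\psi_t-\psi_{t_0}|\le CF_0$ with $F_0(y)=\min(y^2,t_0|y|^3)$. The variable $|\bar\xi|F_0(X\cdot u)$ has mean at most $Ct_0$, and (B.2) applies to it with $\Lambda=1$.

This bounds $W$. The version without signs follows by symmetrization, because $\bar\xi\Delta_G$ is centered. $\blacksquare$

Using $\log(1+x)\le x$ on $\{J\le L\}$, Lemma 1 and (B.1) give
$$
\mathbb E\{\ell_n(\widehat G)-\ell_n(G^*)\}\le C\sqrt{d/n}\,\{\mathbb ED(\widehat G)^2\}^{1/2}+C(d/n)^2.\tag{B.3}
$$

### B.2 Proof of Theorem 2(i)

We average the estimator with the truth, as in van de Geer (2000, Chapter 4). By concavity, $P_n\log(1+\xi\Delta_{\widetilde G}/2)\ge-\tau/2$. Let $m_G=\log(1+\bar\xi\Delta_G/2)$. Pinsker's inequality gives $Pm_G\le-\frac12\|\Delta_G\|^2+\frac12P(J>L)$. Therefore
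$$
\tfrac14\|\Delta_{\widetilde G}\|^2\le\tfrac\tau2+\tfrac12P(J>L)+P_n[\mathbf 1\{J>L\}\log J]+U,
$$
where $U=\sup_G\{(P_n-P)m_G-\tfrac14\|\Delta_G\|^2\}$.

Let $U(t)=\sup_{\|\Delta_G\|\le t}|(P_n-P)m_G|$. The map $x\mapsto\log(1+x/2)$ is $1$-Lipschitz on $[-1,\infty)$ and vanishes at zero. Symmetrization, contraction (Ledoux and Talagrand, 1991, Theorem 4.12), Theorem 1 and Lemma 1 give
$$
\|U(t)\|_{L_4}\le t\varrho,\qquad\varrho=C\sqrt{d^\kappa/n}.
$$
Split the range of $\|\Delta_G\|$ at the points $2^l\varrho$ and use $(x-y)_+\le x^4/y^3$. Then
$$
\mathbb EU\le\varrho^2+\sum_{l\ge0}\frac{(2^{l+1}\varrho^2)^4}{(4^{l-1}\varrho^2)^3}\le C\varrho^2 .
$$
With (B.1), this proves the first bound. The second follows from Theorem 1. $\blacksquare$

### B.3 Proof of Proposition 1

The design is sub-Gaussian, so by the preceding argument it suffices to prove $D(G)^2\le CP_X\Delta_G^2$. Let $Q$ be the law of $(b,\pm|\beta_\perp|)$. The proof of (A.5) remains valid, with $\Gamma_{aa'}=\mathbb E[\rho^2\sigma'(X\cdot\beta_a)\sigma'(X\cdot\beta_{a'})]$. We therefore only need to bound $D(Q)$.

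With $V^\circ\sim N(0,I_k)$, Jensen's inequality gives
$$
P_X\Delta_G^2\ge\mathbb E_{\rho,V^\circ}\{\mathbb E_Z\varphi_Q(\rho V^\circ,\rho Z)\}^2 .
$$
Suppose that the right side, divided by $D(Q)^2$, tends to zero along a sequence in $\mathcal Q$. Pass to a tangent $T$, and let $\varphi(v,z)=T(\sigma(v\cdot b+z\gamma))$. This function is continuous, even in $z$, and of at most quadratic growth. By (A.3) and (A.4), $\|\varphi\|\ge c_0$.

Fatou's lemma and continuity give $\int\varphi(v,z)e^{-z^2/(2\rho^2)}dz=0$ for all $v$ and all $\rho$ in the support. The integral is analytic in $\rho>0$, so it vanishes for all $\rho>0$. Uniqueness of the Laplace transform gives $\varphi=0$, a contradiction. $\blacksquare$

## C Proofs of the lower bounds

The variable $J$ is a function of $V$. Define
$$
\widetilde N_j(Q)^2=\sum_{i<j}\mathbb E[J\varphi_{Q,i}(V)^2],\qquad\widetilde N_0=0.
$$
Since $J\ge1$, Cauchy–Schwarz and (A.3) give $N_j^2\le\widetilde N_j^2\le C_jN_jD$.

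### C.1 A mixture with large likelihood

**Lemma 2.** *Fix an integer $j\ge0$ and $c_1,C_1>0$. Suppose that $Q\in\mathcal Q$ satisfies*
$$
\|\partial_z\varphi_Q\|\ge c_1D(Q),\qquad\widetilde N_j(Q)\le C_1d^{-j/2}D(Q).\tag{C.1}
$$
*Then, for $d\ge C$, $n\ge Cd$ and $0<\delta\le D(Q)/2$,*
$$
\mathbb E\{\ell_n(\widehat G)-\ell_n(G^*)\}\ge c\,\delta\sqrt{d/n}-C\delta^2(d^{-j}+d/n).
$$
*The constants may depend on $j,c_1,C_1$, but not on $Q$.*

When $j\ge1$ and $d$ is large, the second condition in (C.1) implies the first with $c_1=c_0/2$. This follows from (A.4) and the Poincaré inequality $\|\partial_z\varphi_Q\|^2\ge\|\varphi_Q\|^2-\|\varphi_{Q,0}\|^2$.

*Proof.* Put $\varphi=\varphi_Q/D(Q)$ and $m=\lfloor(d-k)/2\rfloor$. Let $X',X''$ be disjoint blocks of $m$ coordinates of $X_\perp$. For a unit vector $\theta\in\mathbb R^m$, define
$$
\varsigma_i(\theta)=\operatorname{sign}\{\xi_i\,\partial_z\varphi(V_i,\theta\cdot X_i')\},\qquad S(\theta)=\sum_{i=1}^n\varsigma_i(\theta)X_i'',\qquad u(\theta)=\frac{S(\theta)}{|S(\theta)|}.
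$$
The signs are almost surely nonzero, since $\partial_z\varphi$ is real analytic and not identically zero.

For a small constant $\eta$, let $\omega(\theta)\in\mathbb R^{d-k}$ be the unit vector with blocks $\sqrt{1-\eta^2}\,\theta$ and $\eta u(\theta)$. Let $H$ be the law of $(b,\gamma\omega(\theta))$, where $(b,\gamma)\sim Q$ and $\theta$ is independent and uniform. Then $H\in\mathcal P(\mathcal B_r)$ and
$$
\Psi(x):=\Delta_H(x)/D(Q)=\mathbb E_\theta\,\varphi(v,\omega(\theta)\cdot x_\perp).
$$

Mix $H$ into $G^*$ with weight $\delta/D(Q)\le1/2$. The resulting likelihood ratio is $1+\delta\xi\Psi\ge1/2$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, exchangeability gives
$$
\mathbb E\{\ell_n(\widehat G)-\ell_n(G^*)\}\ge\delta\,\mathbb E[\xi_1\Psi(X_1)]-\delta^2\,\mathbb E[\xi_1^2\Psi(X_1)^2].\tag{C.2}
$$

**The linear term.** Fix $\theta$, and let $\mathcal F$ be generated by all $(V_i,X_i',Y_i)$. The vectors $X_i''$ are independent of $\mathcal F$. Given $\mathcal F$, the vectors $S$ and $X_1''-\varsigma_1S/n$ are thus independent centered Gaussians, with covariances $nI_m$ and $(1-1/n)I_m$. Hence
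$$
\omega\cdot X_{1\perp}=\widetilde Z+\eta\varsigma_1|S|/n,\qquad\widetilde Z=\sqrt{1-\eta^2}\,Z+\eta\sqrt{1-1/n}\,Z'.
$$
Here $Z=\theta\cdot X_1'$, the variable $Z'$ is standard normal, and $S,Z',\mathcal F$ are independent.

We have $\mathbb E[\xi_1\varphi(V_1,\widetilde Z)]=0$. Taylor's formula and (A.3) then give
$$
\mathbb E[\xi_1\varphi(V_1,\omega\cdot X_{1\perp})]\ge\frac{\eta\,\mathbb E|S|}n\,\mathbb E[\xi_1\varsigma_1\partial_z\varphi(V_1,\widetilde Z)]-\frac{Cm}n .
$$
The last expectation is at least $\mathbb E|\xi_1\partial_z\varphi(V_1,Z)|-C\eta$. Now $|\xi_1|\ge1$, while $\partial_z\varphi$ has $L_2$ norm at least $c_1$ and $L_4$ norm at most $C$. By Hölder's inequality, its $L_1$ norm is at least $c$. Fix $\eta$ small and use $\mathbb E|S|\ge c\sqrt{nm}$. For $n\ge Cd$, we obtain
$$
\mathbb E[\xi_1\Psi(X_1)]\ge c\sqrt{d/n}.
$$

**The quadratic term.** Let $S^\circ,u^\circ,\omega^\circ,\Psi^\circ$ be built without the first observation. Then
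$$
|(\omega-\omega^\circ)\cdot X_{1\perp}|\le2|X_1''|^2/|S^\circ|.
$$
For each fixed $q$ and large $d$, the right side has $L_q$ norm at most $C\sqrt{d/n}$. Since $\omega^\circ\cdot X_{1\perp}$ is standard normal, (A.3) and Hölder's inequality give $\mathbb E[\xi_1^2\{\Psi(X_1)-\Psi^\circ(X_1)\}^2]\le Cd/n$.

The function $\Psi^\circ$ is independent of the first observation. For independent uniform $\theta,\theta'$, Hermite orthogonality yields
$$
\mathbb E[\xi_1^2\Psi^\circ(X_1)^2]=\sum_{i\ge0}\frac{\mathbb E[J\varphi_{Q,i}^2]}{D(Q)^2}\,\mathbb E\{\omega^\circ(\theta)\cdot\omega^\circ(\theta')\}^{2i}\le C_1^2d^{-j}+C\,\mathbb E\{\omega^\circ(\theta)\cdot\omega^\circ(\theta')\}^{2j}.
$$
It remains to bound the last moment by $Cd^{-j}$ when $j\ge1$.

Given $\mathcal F,\theta,\theta'$, the vectors $S^\circ(\theta)$ and $S^\circ(\theta')$ are jointly Gaussian, with coordinatewise correlation
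$$
\vartheta=\frac1{n-1}\sum_{i\ge2}\varsigma_i(\theta)\varsigma_i(\theta').
$$
Write $S^\circ(\theta')=\vartheta S^\circ(\theta)+\sqrt{1-\vartheta^2}\,S'$, with $S'$ an independent copy of $S^\circ(\theta)$. This shows that $u^\circ(\theta)\cdot u^\circ(\theta')$ has conditional $L_{2j}$ norm at most $C(|\vartheta|+m^{-1/2})$.

For each $v$, the function $\operatorname{sign}\partial_z\varphi(v,\cdot)$ is odd and bounded by one. Its Hermite expansion gives $|\mathbb E[\varsigma_i(\theta)\varsigma_i(\theta')\mid\theta,\theta']|\le|\theta\cdot\theta'|$. Given $\theta,\theta'$, the variable $\vartheta$ is an average of independent bounded terms. Hence $\|\vartheta\|_{L_{2j}}\le C(d^{-1/2}+n^{-1/2})$.

Finally, $|\omega^\circ(\theta)\cdot\omega^\circ(\theta')|\le|\theta\cdot\theta'|+|u^\circ(\theta)\cdot u^\circ(\theta')|$, which gives the required moment bound. Substitution into (C.2) completes the proof. $\blacksquare$

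### C.2 Rescaling a poorly detected perturbation

Definition (1) supplies measures $Q$ with $N_{\kappa-1}(Q)/D(Q)$ small, but it does not control $D(Q)$. The next lemma does.

**Lemma 3.** *Suppose that $j=\kappa-1\ge1$. For every sufficiently small $\alpha>0$, there is $Q\in\mathcal Q$ with $\alpha\le D(Q)\le2\alpha$ and $\widetilde N_j(Q)\le C\alpha^{4/3}$.*

*Proof.* Put $h=\alpha^{1/3}$. By (1), there is $Q_0$ with $\widetilde N_j(Q_0)\le hD(Q_0)$. Let $(A_a,B_a,\nu_a)$ be its data in (A.1).

For each $a$, place mass $\alpha(t\vee h)^{-2}d\nu_a(t,u)$ at $\beta_a+(t\vee h)u$. The total mass $m_a$ placed in this way is at most $\alpha^{1/3}$. Its first moment $M_a$ about $\beta_a$ has norm at most $\alpha^{2/3}$. Place the further mass $w_a'=w_a+\alpha A_a-m_a$ at $\beta_a+(\alpha B_a-M_a)/w_a'$.

For small $\alpha$, we have $w_a'\ge w_a/2$, and all these points lie in $\mathcal C_a\cap\mathcal B_r$. The construction preserves symmetry in $\gamma$, so it defines some $Q\in\mathcal Q$.

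The weight and first-moment errors of $Q$ are exactly $\alpha A_a$ and $\alpha B_a$. Its second moment on $\mathcal C_a$ exceeds $\alpha\|\nu_a\|_{\rm TV}$ by an amount in $[0,C\alpha^{4/3}]$. Thus $\alpha\le D(Q)\le2\alpha$.

For $f(b,\gamma)=\sigma(v\cdot b+z\gamma)$, replacing $t$ by $t\vee h$ changes $R_af$ by at most $Ch(|v|+|z|)^3$. Hence
$$
|\varphi_Q-\alpha\varphi_{Q_0}/D(Q_0)|\le C\alpha^{4/3}(1+|v|+|z|)^3,
$$
which gives the bound on $\widetilde N_j(Q)$. $\blacksquare$

### C.3 Proof of Theorem 2(ii)

Put $j=\kappa-1$. If $j\ge1$, take $Q$ from Lemma 3 with $\alpha=d^{-3j/2}$. If $j=0$, let $Q$ be uniform on the two points $\beta_1\pm(0,\gamma)$, for a fixed small $\gamma>0$. In both cases (C.1) holds for large $d$.

Take $\delta=c'd^j\sqrt{d/n}$ with $c'$ small. The condition $n\ge Cd^{5j+1}=Cd^{5\kappa-4}$ ensures that $\delta\le D(Q)/2$. Lemma 2 gives
$$
\mathbb E\{\ell_n(\widehat G)-\ell_n(G^*)\}\ge cd^\kappa/n .
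$$
By (B.3), $\mathbb ED(\widehat G)^2\ge cd^{2\kappa-1}/n$. Theorem 1 then gives $\mathbb E\|\Delta_{\widehat G}\|^2\ge cd^\kappa/n$. The three upper bounds follow from part (i) and (B.3). $\blacksquare$

## D Proof of Theorem 3: mixtures without opposite directions

By Theorem 2(i), we only need to prove $\kappa=1$. Suppose that $N_1(Q)/D(Q)\to0$ along a sequence, and pass to a tangent $T$. Fatou's lemma and continuity give
$$
T(g_v)=0\quad\text{for all }v\in\mathbb R^k,\qquad g_v(b,\gamma)=\mathbb E\sigma(v\cdot b+\gamma Z).\tag{D.1}
$$
We show that $T$ vanishes on all smooth functions, contradicting (T1).

Write $\beta_a=(s_ae_a,0)$ with $s_a>0$ and $|e_a|=1$. Let $\mathcal E=\{e_1,\dots,e_K\}$. For $e\in\mathcal E$, let $H_e$ be the half-plane $\{(se,\gamma):s>0\}$.

### D.1 Reduction to the true rays

Let $\alpha$ be a multi-index of odd order $l$. Let $\phi$ be the standard normal density, and let $\Theta$ be a logistic variable independent of $Z$. For $b\ne0$ and $\lambda>0$,
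$$
\mathbb E[\mathrm{He}_\alpha(V)g_{\lambda V}(b,\gamma)]=\Big(\frac b{|b|}\Big)^\alpha\,\mathbb E\Big[(\mathrm{He}_{l-1}\phi)\Big(\frac{\Theta-\gamma Z}{\lambda|b|}\Big)\Big].
$$
To obtain this, condition on $V\cdot b$, and use $\sigma(x)=\mathbb P(\Theta\le x)$ and $\int_x^\infty\mathrm{He}_l\phi=(\mathrm{He}_{l-1}\phi)(x)$. The left side is zero at $b=0$.

As $\lambda\to\infty$, the last expectation tends to $\mathrm{He}_{l-1}(0)\phi(0)\ne0$. The convergence is bounded, and holds in $C^2$ near the atoms. By (D.1) and (T2), $T$ annihilates $(b/|b|)^\alpha$, interpreted as zero at $b=0$. Polynomial approximation in $C^2$ gives $T(f(b/|b|))=0$ for every smooth odd $f$ on the unit sphere.

By (2), we can choose such an $f\le1$ that equals one exactly on $\mathcal E$, with nondegenerate maxima there. (If $k=1$, take $f(\pm e_1)=\pm1$.) The function $1-f(b/|b|)$ is nonnegative, vanishes at the atoms, and is annihilated by $T$. By (T3), $\nu_a$-almost every $(t,u)$ is of one of two kinds:

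- $t>0$ and $\beta_a+tu\in\bigcup_eH_e$;
- $t=0$ and $u$ is tangent to $H_{e_a}$.

### D.2 Separating the rays

Choose smooth functions $\chi_e$ of $b/|b|$ with values in $[0,1]$. Let $\chi_e$ equal one near $e$, and vanish near $\mathcal E\setminus\{e\}$ and where $e\cdot b\le0$. For a function $f$ of $(s,\gamma)$, define
$$
S_e(f)=T\big(\chi_e(b)f(e\cdot b,\gamma)\big).
$$
The functional $S_e$ is symmetric in $\gamma$ and depends only on the values of $f$ on $\{s>0\}$. It inherits (T2) and (T3), with atoms $(s_a,0)$ for those $a$ with $e_a=e$.

For smooth $g$, let $g^e(s,\gamma)=g(se,\gamma)$ and $\tilde g=g-\sum_e\chi_e\,g^e(e\cdot b,\gamma)$. The function $\tilde g$ vanishes on every $H_e$. Its gradient at $\beta_a$ is the component of $\nabla g(\beta_a)$ normal to $H_{e_a}$.

By Section D.1, $R_a\tilde g=0$ holds $\nu_a$-almost everywhere, except at points on the other half-planes. At those points, $t$ is bounded below and $R_a\tilde g=-u\cdot\nabla\tilde g(\beta_a)/t$. Hence there are vectors $U_a\perp e_a$ in $\mathbb R^k$, independent of $g$, such that
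$$
T(g)=\sum_eS_e(g^e)+\sum_aU_a\cdot\nabla_bg(\beta_a).\tag{D.2}
$$
With $f_y(s,\gamma)=\mathbb E\sigma(sy+\gamma Z)$, equation (D.1) becomes
$$
\sum_eS_e(f_{v\cdot e})+\sum_a\sigma'(s_a\,v\cdot e_a)\,v\cdot U_a=0.
$$
By (T2), $S_e(f_y)$ has a limit as $y\to+\infty$ and tends to zero as $y\to-\infty$.

Fix $e\in\mathcal E$. Choose $v'\perp e$ with $v'\cdot e'\ne0$ for all other $e'\in\mathcal E$. By (2), such vectors are dense in $e^\perp$. Put $v=ye+\lambda v'$ and let $\lambda\to\infty$. The terms from the other rays converge to limits that do not depend on $y$. The remaining terms are
$$
S_e(f_y)+\lambda\sum_{a:e_a=e}\sigma'(s_ay)\,v'\cdot U_a .
$$
So the coefficient of $\lambda$ vanishes, and $S_e(f_y)$ is constant in $y$. The functions $y\mapsto\sigma'(s_ay)$ in this sum are linearly independent. We conclude that
$$
U_a=0\ \text{ for all }a,\qquad S_e(f_y)=0\ \text{ for all }e\text{ and }y.\tag{D.3}
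$$

### D.3 A single ray

Fix $e$ and write $S=S_e$. From now on, $s_a$ ranges over the atoms on this ray, and $s_*$ is the smallest of these values. By (D.2) and (D.3), it suffices to show that $S=0$.

**Step 1: $S$ has no mass on $\{s<s_*\}$.** On this set, $S$ is a nonnegative measure. Suppose that it charges $\{s\le s_0\}$ for some $0<s_0<s_*$. Take $s'\in(s_0,s_*)$ and a smooth cutoff $0\le\chi(s)\le1$ that equals one for $s\le s'$ and vanishes near $[s_*,\infty)$.

Since $f_{-y}(s,\gamma)\ge\frac12\sigma(-sy)$, we have $S(\chi f_{-y})\ge ce^{-s_0y}$ for $y\ge0$. The functions $\sigma,\sigma',|\sigma''|$ are bounded by $e^x$, so $|S((1-\chi)f_{-y})|\le C(1+y^2)e^{-s'y}$. For large $y$, this contradicts (D.3).

Thus $S$ is a distribution of order at most two, with compact support in $\{s\ge s_*\}$. Let $\mathcal S$ be the projection of its support onto the $s$-axis.

**Step 2: a triangular system.** We claim that, for every $\psi\in C_c^\infty(\mathbb R)$,
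$$
\sum_{m\ge1}(-1)^{m+1}S\big(\psi(ms)\,e^{m^2\gamma^2/2}\big)=0.\tag{D.4}
$$
The sum is finite by Step 1. Its first $M$ terms define a compactly supported distribution $\Xi_M$ on $\mathbb R$. Apply the identity
$$
\sigma(x)=\sum_{m=1}^M(-1)^{m+1}e^{mx}+(-1)^Me^{Mx}\sigma(x)
$$
at $x=-sy+\gamma Z$, take expectations, and apply $S$. The remainder and its first two derivatives in $x$ are bounded by $C_Me^{Mx}$. By (D.3), the Laplace transform of $\Xi_M$ is therefore $O(e^{-Ay})$ as $y\to+\infty$, with $A=Ms_*/3$.

After multiplication by $e^{Ay}$, this transform is entire of exponential type. It is polynomially bounded on the imaginary axis and on the positive real axis. The Phragmén–Lindelöf principle, applied in two quadrants, extends the bound to the right half-plane. By the Paley–Wiener–Schwartz theorem, $\Xi_M$ is supported in $[A,\infty)$. Taking $M$ large proves (D.4).

**Step 3: $\mathcal S$ is finite.** Let $\mathcal M$ be the discrete set of positive integer multiples of the $s_a$. Suppose that $\mathcal S\not\subseteq\mathcal M$. Put $s_0=\inf(\mathcal S\setminus\mathcal M)>0$, and pick $s'\in\mathcal S\setminus\mathcal M$ with $s'<2s_0$.

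For $m\ge2$, the point $s'/m$ lies below $s_0$ and outside $\mathcal M$, so it lies outside $\mathcal S$. Take for $\psi$ a sufficiently narrow nonnegative bump at $s'$. Only the term $m=1$ survives in (D.4). This term is strictly positive, because $S$ is a nonzero nonnegative measure on every small strip around $\{s=s'\}$. This contradiction shows that $\mathcal S\subseteq\mathcal M\cap[0,r]$.

**Step 4: $\mathcal S$ is empty.** Otherwise let $s_0=\min\mathcal S$. Suppose that $p$ is prime and $ps_0/m\in\mathcal S$ for an integer $m\ne p$. Then $m<p$, so $p/m$ is in lowest terms and is one of the finitely many ratios in $\mathcal S/s_0$. This can happen for only finitely many $p$. Fix two other primes $p<q$.

Let $\chi(s)\ge0$ be a narrow smooth cutoff that equals one near $s_0$. In (D.4), choose $\psi$ supported near $ps_0$, and then near $qs_0$. We obtain
$$
S\big(\chi(s)(s-s_0)^ie^{m^2\gamma^2/2}\big)=0,\qquad i\in\{0,1,2\},\quad m\in\{p,q\}.\tag{D.5}
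$$
In particular, $S$ annihilates
$$
F=\chi\big\{(s-s_0)^2e^{p^2\gamma^2/2}+e^{q^2\gamma^2/2}-e^{p^2\gamma^2/2}\big\}\ge\chi\,\{(s-s_0)^2+\gamma^2\}.
$$

Suppose that a smooth $f$ and its gradient vanish at $(s_0,0)$. Then $CF\pm\chi f\ge0$ on the disc of radius $r$ for some $C$, and (T3) gives $S(\chi f)=0$. Thus $S(\chi f)$ depends only on the value and gradient of $f$ at $(s_0,0)$.

The cases $i=0,1$ of (D.5), together with symmetry in $\gamma$, now give $S(\chi f)=0$ for all smooth $f$. This contradicts $s_0\in\mathcal S$. Hence $S=0$, and the proof is complete. $\blacksquare$

## E Proof of Theorem 4: mixtures with opposite directions

Here $k=1$, and we orient the axis so that $\beta>0$. Parametrize the coefficients with $b>0$ and $\gamma\ge0$ by $(b,\gamma)=(1,\sqrt u)/a$. Those in the ball correspond to
$$
\Omega=\{(a,u):a>0,\ u\ge0,\ 1+u\le r^2a^2\}.
$$
Let $a_0=1/|\beta|$ and $a_1=a_0/(1-\varepsilon)$. The classical identity $\sigma(x)-\frac12=\int_0^\infty\sin(tx)/\sinh(\pi t)\,dt$ gives
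$$
\mathbb E\Big[\mathrm{He}_{2i}(Z)\Big\{\sigma\Big(\frac{v+\sqrt uZ}a\Big)-\frac12\Big\}\Big]=\int_0^\infty(-t^2)^i\sin(tv)\,g_{i,t}(a,u)\,dt,\tag{E.1}
$$
where
$$
g_{i,t}(a,u)=u^ie^{-ut^2/2}\frac a{\sinh(\pi at)}.
$$
Let $\mathcal V_j$ be the linear span of the $g_{i,t}$ with $0\le i<j$ and $t>0$. It is a subspace of $C_0(\Omega)$.

### E.1 An interior estimate

**Lemma 4.** *There is a constant $C$, depending only on $j,a_0,r$, such that*
$$
|\partial_ag(a,0)|\le C\sup_\Omega|g|\qquad\text{for all }g\in\mathcal V_j\text{ and }a\ge a_0.
$$

*Proof.* Assume that $\sup_\Omega|g|\le1$. In a representation of $g$, replace each $g_{i,t}$ by $u^ie^{-ut^2/2-\pi at}$. Call the resulting function $F$, and put $E=aF$. Since $1/\sinh x=2\sum_{m\text{ odd}}e^{-mx}$, inversion with the Möbius function $\mu$ gives
$$
g(a,u)=2\sum_{m\text{ odd}}\frac{E(ma,u)}m,\qquad E(a,u)=\frac12\sum_{m\text{ odd}}\frac{\mu(m)}m\,g(ma,u).\tag{E.2}
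$$
Both series converge exponentially fast.

**Step 1: averages of $E$ are bounded.** The prime number theorem, in the form given by Montgomery and Vaughan (2007, Section 6.2), states that
$$
M_0(y):=\sum_{m\le y}\frac{\mu(m)}m=O\big(e^{-c\sqrt{\log y}}\big).
$$
Let $M(y)$ be the same sum over odd $m$. Then $M_0(y)=M(y)-\frac12M(y/2)$, so $M(y)=\sum_{l\ge0}2^{-l}M_0(y/2^l)$. Hence $\int_1^\infty|M(y)|\,dy/y<\infty$.

Fix $u$, and let $\zeta\in C_c^1(0,\infty)$ be such that $(a,u)\in\Omega$ on its support. By (E.2),
$$
\int\zeta(a)E(a,u)\frac{da}a=\frac12\int g(a,u)\sum_{m\text{ odd}}\frac{\mu(m)}m\zeta\Big(\frac am\Big)\frac{da}a=\frac12\iint g(a,u)\,\zeta'(x)\,M\Big(\frac ax\Big)dx\,\frac{da}a .
$$
Only $a\ge x$ contributes, and then $(a,u)\in\Omega$. Therefore
$$
\Big|\int\zeta(a)E(a,u)\frac{da}a\Big|\le C\int|\zeta'|.\tag{E.3}
$$

**Step 2: derivatives of $E$ are bounded.** Let $\mathcal L=\partial_u+(2\pi^2)^{-1}\partial_a^2$. It annihilates $e^{-ut^2/2-\pi at}$, so $\mathcal L^jF=0$.

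Let $\Gamma$ be the fundamental solution, supported in $u\ge0$, of the heat operator $\mathcal H=-\mathcal L^*$. Then $\Gamma_j=u^{j-1}\Gamma/(j-1)!$ is smooth off the origin and satisfies $\mathcal H^j\Gamma_j=\delta_0$. Choose $h\in(0,1)$ with $a_0^{-2}+h\le r^2(1-h)^2$. Take a smooth cutoff $\chi$, supported in $[-h,h]^2$ and equal to one near the origin.

The kernel $\mathcal K=\delta_0-\mathcal H^j(\chi\Gamma_j)$ is smooth and supported in $[-h,h]\times[0,h]$. Integrating against it returns the value at the origin of any smooth function annihilated by $\mathcal L^j$.

Apply this to $(\alpha,u)\mapsto(\partial_a^lF)(a(1+\alpha),a^2u)$ and integrate by parts. With $x=a(1+\alpha)$, we get
$$
\partial_a^lF(a,0)=\frac{(-1)^l}{a^{l+1}}\int_0^h\!\!\int E(x,a^2u)\,(\partial_\alpha^l\mathcal K)\Big(\frac xa-1,u\Big)\frac{dx}x\,du .
$$
For $a\ge a_0$, the choice of $h$ puts all points $(x,a^2u)$ of this integral in $\Omega$. By (E.3), $|\partial_a^lF(a,0)|\le Ca^{-l-1}$. Writing $E(a)=E(a,0)$, we obtain
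$$
|E^{(l)}(a)|\le Ca^{-l},\qquad l=0,1,2,\quad a\ge a_0.
$$

**Step 3: return to $g$.** By (E.2), $\partial_ag(a,0)=2\sum_{m\text{ odd}}E'(ma)$. Since $E(\infty)=0$, comparison with an integral gives
$$
\partial_ag(a,0)=2E'(a)-\frac{E(2a)}a+\frac1a\sum_{m\ge3\text{ odd}}\int_{(m-1)a}^{(m+1)a}\{E'(ma)-E'(x)\}\,dx .
$$
By Step 2, the right side is at most $Ca^{-1}\{1+\sum_{m\ge3}(m-1)^{-2}\}$ in absolute value. $\blacksquare$

### E.2 Completion of the proof

By Lemma 4, the functional $g\mapsto\frac12\{g(a_0,0)-g(a_1,0)\}$ has norm at most $C(a_1-a_0)$ on $\mathcal V_j$. Choose $\varepsilon_j$ so that this is at most $1/2$ for $\varepsilon\le\varepsilon_j$. The Hahn–Banach and Riesz theorems give a signed measure $\lambda$ on $\Omega$ with $\|\lambda\|_{\rm TV}\le1/2$ and
$$
\int g_{i,t}\,d\lambda=\tfrac12\{g_{i,t}(a_0,0)-g_{i,t}(a_1,0)\},\qquad i<j,\quad t>0.\tag{E.4}
$$

Define $Q$ as follows. Send the positive part of $\lambda$ to the points $(1,\pm\sqrt u)/a$ and the negative part to the points $-(1,\pm\sqrt u)/a$, splitting evenly between the two signs. Put the remaining mass, which is at least $1/2$, at the origin. Then $Q\in\mathcal Q$.

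The function $\sigma-\frac12$ is odd, so integrating (E.1) against $\lambda$ computes the Hermite coefficients of $p_Q-\frac12$. Fubini's theorem applies because
$$
\int_0^\infty t^{2i+1}g_{i,t}(a,u)\,dt\le C_i\int_0^\infty\frac{at}{\sinh(\pi at)}\,dt=\frac{C_i}{4a}\le C_ir .
$$
Also $p^*(v)-\frac12=\frac12\{\sigma(v/a_0)-\sigma(v/a_1)\}$. By (E.4), it follows that $\varphi_{Q,i}=0$ for all $i<j$. Hence $N_j(Q)=0<D(Q)$, and $\kappa>j$.

Finally, this fixed $Q$ satisfies (C.1). If $Cd\le n\le d^{2j+1}$, then $d^{-j}+d/n\le2\sqrt{d/n}$. Lemma 2, with a small constant $\delta$, gives
$$
\mathbb E\{\ell_n(\widehat G)-\ell_n(G^*)\}\ge c\sqrt{d/n}.
$$
By (B.3), $\mathbb ED(\widehat G)^2\ge c$. Since $D$ is bounded and $D\le CW_1$, we conclude that $\mathbb EW_1(\widehat G,G^*)\ge c$. $\blacksquare$
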